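\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}
\title{Chromy's procedure for balanced sampling,\\ with the fewest waiting units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The sequential method of \cite{chr:79} is known to induce the same design as ordered pivotal sampling, which is the ordered cube method under the sole constraint of fixed size. We extend this equivalence to arbitrary balancing constraints. If the balancing vectors lie in a set of rank $r$ with $c$ connected components, a generalization of Chromy's method reproduces the ordered cube design exactly, in one pass, with at most $r-c$ units waiting for a decision at any time. In particular, it is strictly sequential for any single balancing variable. We prove that $r-c$ is optimal for every set of balancing vectors: any one-pass procedure with fewer waiting units is, on some frames, at total variation distance arbitrarily close to one from the cube design.
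\end{abstract}

\section{Introduction} \label{sec1}

\cite{chr:79} introduced an unequal probability sampling method in which each unit is selected or rejected as soon as it is read. Ordered pivotal sampling \citep{dev:til:98,cha:12} also reads the frame once, but keeps one unit waiting, possibly for a long time. \citet[Theorem 1]{cha:19} showed that the two methods nevertheless induce the same design. Versions of this equivalence were later obtained by \citet[Result 3]{pan:21} for data streams, and by \citet[Theorem 4.5]{nao:25} for online rounding.

These results concern the constraint of fixed sample size. General balancing constraints are handled by the cube method \citep{dev:til:04}, whose fast version \citep{cha:til:06} keeps up to $q$ units waiting when there are $q$ balancing variables. Other balanced methods for streams use a reservoir \citep{til:19} or a pool of upcoming units \citep{jau:21}. The closest work on the number of waiting units is the deterministic game of \cite{pen:yan:98}, where signs are given to vectors of the unit ball of $\mathbb{R}^q$. There, the signed sum can be kept bounded with a buffer of size $q-1$, but not of size $q-2$. This game involves neither inclusion probabilities nor a prescribed design.

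In this paper, we find how many units must wait in order to reproduce the ordered cube design, whatever the constraints. The answer is $r-c$, where $r$ is the rank of the set of possible balancing vectors and $c$ is its number of connected components. It is attained by an explicit algorithm, which reduces to Chromy's for the fixed-size constraint. The theorem of \cite{cha:19} is thus the case where all the balancing vectors are equal to $1$. With fewer than $r-c$ waiting units, the design cannot even be approximated.

Section \ref{sec2} sets the notation. The two algorithms are described in Sections \ref{sec3} and \ref{sec4}, and the main results are stated in Section \ref{sec5}. Section \ref{sec6} applies them to usual constraints, and Section \ref{sec7} concludes. An example and all the proofs are in the Appendix.

\section{Notation and assumptions} \label{sec2}

Each unit $k=1,\ldots,N$ has an inclusion probability $0<\pi_k<1$ and a vector $x_k \in \mathbb{R}^q$ of auxiliary variables. We write $n=\sum_k \pi_k$, and $I_k$ for the sample membership indicator. With the \emph{balancing vector} $w_k=x_k/\pi_k$, the Horvitz-Thompson estimator of the total of $x$ is exact when
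\[
\sum_{k=1}^N w_k I_k=\sum_{k=1}^N w_k \pi_k .
\]
The fixed-size constraint corresponds to $w_k=1$. The type of constraints is described by a non-empty set $W \subset \mathbb{R}^q \setminus \{0\}$, finite or not. A \emph{frame} on $W$ is any finite sequence $F$ of units $(\pi_k,w_k) \in (0,1) \times W$.

A \emph{circuit} is a minimal linearly dependent subset of $W$. Being equal or lying in a common circuit is an equivalence relation on $W$. Its classes $W_1,\ldots,W_c$ are the \emph{components} of $W$, and their linear spans are in direct sum \citep[Chapter 4]{oxl:11}. These facts extend from finite to infinite sets, since any linear relation involves finitely many vectors. We let $r_h$ denote the rank of $W_h$, so that $W$ has rank $r=r_1+\cdots+r_c$. The set $W$ is \emph{connected} if $c=1$.

A \emph{one-pass procedure} $Q$ first draws a random seed, independently of the frame. At step $k$, it reads unit $k$ and may announce the value of $I_l$ for some units $l \leq k$. These decisions are irrevocable, and are functions of the seed and of the first $k$ units. When the end of the frame is signalled, it takes all the remaining decisions. No limit is put on memory or computation. We write $Q_F$ for the design induced on the frame $F$.

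A unit which has been read but not decided is \emph{waiting}. A procedure has \emph{capacity} $b$ if at most $b$ units are waiting at the end of each step, for any frame on $W$. It is \emph{strictly sequential} if it has capacity $0$. Designs are compared by the total variation distance $\dtv(P,P')=\max_E |P(E)-P'(E)|$.

\section{Ordered cube sampling} \label{sec3}

Algorithm \ref{alg:cube} is the fast cube method, with the units taken in the order of the frame and each linear dependence used as soon as it appears. Each unit $l$ already read has a current value $p_l \in [0,1]$, and is \emph{active} if $0<p_l<1$.

\begin{algorithm}[htb]
\begin{enumerate}
\item Flight phase. At step $k=1,\ldots,N$, set $p_k=\pi_k$. If the vectors of the active units form a linearly dependent family, make the following \emph{move}:
\begin{enumerate}
\item Take $u$ supported on the active units, with $u_k=1$ and $\sum_l u_l w_l=0$.
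\item Take the largest $\lambda^+,\lambda^->0$ such that $p^+=p+\lambda^+u$ and $p^-=p-\lambda^-u$ lie in $[0,1]^k$.
\item Replace $p$ by $p^+$ with probability $\rho^+=\lambda^-/(\lambda^++\lambda^-)$, and by $p^-$ with probability $\rho^-=1-\rho^+$.
\end{enumerate}
\item Landing phase. Given $p$, draw $I \in \{0,1\}^N$ with mean $p$.
\end{enumerate}
\caption{Ordered cube sampling} \label{alg:cube}
\end{algorithm}

A move makes at least one unit of the support of $u$ inactive. By induction, $u$ is unique and the vectors of the active units are linearly independent at the end of each step. A move only involves units of one component, and
\begin{equation} \label{eq:mart}
\rho^+p^++\rho^-p^-=p.
\end{equation}
Since the moves preserve $\sum_l w_lp_l$, and at most $r$ units are active after step $k$, the sample is nearly balanced on every initial segment of the frame, as in \cite{bar:gri:81}:
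\begin{equation} \label{eq:bal}
\Big\| \sum_{l \leq k} w_l (I_l-\pi_l) \Big\| \leq r \max_{l \leq k} \|w_l\|, \qquad k=1,\ldots,N.
\end{equation}

We fix any landing rule which treats the components separately and independently, as is done for strata. This is no restriction if $W$ is connected. The resulting design on a frame $F$ is denoted by $\mu_F$. A move between two units with the same vector is a \emph{duel} of the pivotal method. For $W=\{1\}$, Algorithm \ref{alg:cube} is therefore ordered pivotal sampling.

\section{Generalized Chromy sampling} \label{sec4}

We first recall Chromy's method. Before unit $k$ is read, let $f$ be the fractional part of $\sum_{l<k}\pi_l$, and let $z=\sum_{l<k} I_l-\lfloor \sum_{l<k}\pi_l \rfloor$. Then $z \in \{0,1\}$, with $z=0$ if $f=0$, and unit $k$ is selected with probability
\begin{equation} \label{eq:chr}
\Pr(I_k=1 \mid I_1,\ldots,I_{k-1})=
\begin{cases}
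\min(\pi_k,1-f)/(1-f) & \text{if } z=0,\\
\max(f+\pi_k-1,0)/f & \text{if } z=1.
\end{cases}
\end{equation}

Our generalization is Algorithm \ref{alg:chr}. In each component, the first active unit, if there is one, is called the \emph{leader}. The decision for the leader is announced in advance, although its value $p_j$ is still fractional. The next moves are then tilted so as to agree with this decision. The tilt is the classical $h$-transform of \cite{doo:57}. We write $g(p,1)=p$ and $g(p,0)=1-p$.

\begin{algorithm}[htb]
\begin{enumerate}
\item At step $k=1,\ldots,N$, set $p_k=\pi_k$ and work in the component of $w_k$:
\begin{enumerate}
\item If the vectors of the active units form a linearly dependent family, compute $p^\pm$ and $\rho^\pm$ as in Algorithm \ref{alg:cube}. With $j$ the leader, replace $p$ by $p^\pm$ with probability
\[
\rho^\pm \, \frac{g(p_j^\pm,I_j)}{g(p_j,I_j)}.
\]
\item Announce $I_l=p_l$ for each waiting unit $l$ which is not active.
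\item If there is now a leader $j'$ and it is waiting, announce $I_{j'}=1$ with probability $p_{j'}$, and $I_{j'}=0$ otherwise. Leave $p_{j'}$ unchanged.
\end{enumerate}
\item In each component having a leader $j$, draw from the landing distribution conditioned on the announced value of $I_j$.
\end{enumerate}
\caption{Generalized Chromy sampling} \label{alg:chr}
\end{algorithm}

The two probabilities in Step 1(a) add up to one by (\ref{eq:mart}). The linear algebra is the same as in Algorithm \ref{alg:cube}, and one extra bit is stored per component. A small example is worked out in Appendix \ref{appA}. The next result is proved in Appendix \ref{appB}.

\begin{prop} \label{prop1}
If $W=\{1\}$, Algorithm \ref{alg:chr} is strictly sequential and its transition probabilities are given by (\ref{eq:chr}).
\end{prop}

\section{Properties of generalized Chromy sampling} \label{sec5}

Our first result is the equivalence of the two algorithms. It is proved in Appendix \ref{appC}.

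\begin{theo} \label{theo1}
Let $W$ have rank $r$ and $c$ components. Generalized Chromy sampling is a one-pass procedure with capacity $r-c$. On every frame on $W$, it induces the same design as ordered cube sampling.
\end{theo}

By Proposition \ref{prop1}, the case $W=\{1\}$ gives Theorem 1 of \cite{cha:19}. In general, Algorithm \ref{alg:chr} inherits every property of the ordered cube design, including its inclusion probabilities of all orders and the bound (\ref{eq:bal}).

Our second result shows that Theorem \ref{theo1} cannot be improved, for any set $W$. The proof is given in Appendix \ref{appD}.

\begin{theo} \label{theo2}
Let $W$ have rank $r$ and $c$ components, and let $\eta>0$. There exist integers $N$ and $n$, and a finite family $\mathcal{F}^*$ of frames on $W$, each with $N$ units and with $\sum_k \pi_k=n$, such that every one-pass procedure $Q$ with capacity smaller than $r-c$ satisfies
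\[
\max_{F \in \mathcal{F}^*} \dtv(Q_F,\mu_F) \geq 1-\eta.
\]
\end{theo}

The worst-case error of the best procedure thus drops from $1$ to $0$ when the capacity reaches $r-c$. Since all the frames in $\mathcal{F}^*$ share the same $N$ and $n$, knowing these two numbers in advance does not help. We also obtain the exact scope of the equivalence with immediate decisions.

\begin{cor} \label{cor1}
Some strictly sequential procedure induces the ordered cube design on all the frames on $W$ if and only if $W$ is contained in a union of lines through the origin with linearly independent directions.
\end{cor}

Indeed, $r=c$ means that every component has rank one.

Some cases of the lower bound are easy to see. Take two units with vectors $(1,0)$ and $(0,1)$, followed by a third unit, all with probability $1/2$. The cube method gives $I_1=I_2$ if $w_3=(1,1)$, and $I_1 \neq I_2$ if $w_3=(1,-1)$. Hence the first two units cannot both be decided before the third is read. When $W$ is the punctured unit ball, the impossibility of an exact equivalence with capacity $q-2$ also follows from (\ref{eq:bal}) and the game of \cite{pen:yan:98}. However, the size of the imbalance in that game cannot give Theorem \ref{theo2} in general. If $W$ is finite, running Chromy's method separately for each vector keeps the imbalance bounded with no waiting unit at all.

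\section{Examples} \label{sec6}

Table \ref{tab1} gives the optimal capacity for some usual constraints. To count the components, note that a convex set $W$ is connected, since the midpoint of two vectors from distinct components would belong to no component. For a two-way table with $H_1,H_2 \geq 2$, the vector of a unit consists of the indicators of its row and of its column. The circuits are then the cycles of a complete bipartite graph, so that $W$ is connected.

\begin{table}[htb]
\caption{Smallest number of waiting units for the ordered cube design} \label{tab1}
\begin{center}
\small
\begin{tabular}{|l|c|c|c|} \hline
Constraints & $r$ & $c$ & $r-c$ \\ \hline
Fixed size, $W=\{1\}$ & $1$ & $1$ & $0$ \\
Fixed cost, $W=(0,\infty)$ & $1$ & $1$ & $0$ \\
Fixed size and $d$ variables, $W=\{1\}\times[0,1]^d$ & $d+1$ & $1$ & $d$ \\
The same inside each of $H$ strata & $H(d+1)$ & $H$ & $Hd$ \\
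Margins of an $H_1 \times H_2$ table & $H_1+H_2-1$ & $1$ & $H_1+H_2-2$ \\ \hline
\end{tabular}
\end{center}
\end{table}

In the second line, $w_k$ is the cost of surveying unit $k$. Algorithm \ref{alg:chr} then decides on each unit at once and respects the inclusion probabilities. By (\ref{eq:bal}), the amount spent never differs from its expectation by more than the largest cost seen so far.

\section{Conclusion} \label{sec7}

The equivalence between Chromy sampling and ordered pivotal sampling is one case of a general property of the cube method. One waiting unit can be saved in each component without changing the design, and no more can be saved.

The lower bound is a worst-case statement. It uses long frames, whose inclusion probabilities are chosen for the purpose. We have not determined the optimal capacity for restricted classes of frames, such as those with equal probabilities.

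\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azu:67} Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367.

\bibitem[B\'ar\'any and Grinberg(1981)]{bar:gri:81} B\'ar\'any, I. and Grinberg, V.~S. (1981). On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41:1--9.

\bibitem[Chauvet(2012)]{cha:12} Chauvet, G. (2012). On a characterization of ordered pivotal sampling. \emph{Bernoulli}, 18:1320--1340.

\bibitem[Chauvet(2019)]{cha:19} Chauvet, G. (2019). Properties of Chromy's sampling procedure. arXiv:1912.10896.

\bibitem[Chauvet and Till\'e(2006)]{cha:til:06} Chauvet, G. and Till\'e, Y. (2006). A fast algorithm for balanced sampling. \emph{Computational Statistics}, 21:53--62.

\bibitem[Chromy(1979)]{chr:79} Chromy, J.~R. (1979). Sequential sample selection methods. \emph{Proceedings of the Survey Research Methods Section, American Statistical Association}, 401--406.

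\bibitem[Deville and Till\'e(1998)]{dev:til:98} Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.

\bibitem[Deville and Till\'e(2004)]{dev:til:04} Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91:893--912.

\bibitem[Doob(1957)]{doo:57} Doob, J.~L. (1957). Conditional Brownian motion and the boundary limits of harmonic functions. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 85:431--458.

\bibitem[Hoeffding(1963)]{hoe:63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Jauslin et~al.(2021)]{jau:21} Jauslin, R., Panahbehagh, B., and Till\'e, Y. (2021). Sequential spatially balanced sampling. arXiv:2112.01164.

\bibitem[Naor et~al.(2025)]{nao:25} Naor, J., Srinivasan, A., and Wajc, D. (2025). Online dependent rounding schemes for bipartite matchings, with applications. \emph{Proceedings of SODA 2025}. arXiv:2301.08680.

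\bibitem[Oxley(2011)]{oxl:11} Oxley, J. (2011). \emph{Matroid Theory}, second edition. Oxford University Press.

\bibitem[Panahbehagh et~al.(2021)]{pan:21} Panahbehagh, B., Jauslin, R., and Till\'e, Y. (2021). Stream sampling with immediate decision. arXiv:2111.09309.

\bibitem[Peng and Yan(1998)]{pen:yan:98} Peng, H. and Yan, C.~H. (1998). Balancing game with a buffer. \emph{Advances in Applied Mathematics}, 21:193--204.

\bibitem[Till\'e(2019)]{til:19} Till\'e, Y. (2019). A general result for selecting balanced unequal probability samples from a stream. \emph{Information Processing Letters}, 152:105840.

\end{thebibliography}

\appendix

\section{The two algorithms on an example} \label{appA}

Take three units with probabilities $1/2$ and costs $w=(1,2,1)$. At step $2$, Algorithm \ref{alg:cube} moves to $(0,3/4)$ or $(1,1/4)$ with equal probabilities. In the first case, step $3$ leads to $(0,1,0)$ or $(0,1/2,1)$ with equal probabilities. After landing, the samples $\{2\}$, $\{2,3\}$ and $\{3\}$ have probabilities $1/4$, $1/8$ and $1/8$. By symmetry, their complements have the same probabilities.

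Algorithm \ref{alg:chr} announces $I_1=0$ with probability $1/2$. This forces the move to $(0,3/4)$, and $I_2=1$ is announced with probability $3/4$. At step $3$, the move to $(0,1/2,1)$, which selects unit $3$, has probability $1/3$ if $I_2=1$ and probability $1$ if $I_2=0$. The samples $\{2\}$, $\{2,3\}$ and $\{3\}$ again have probabilities $1/4$, $1/8$ and $1/8$. The case $I_1=1$ is symmetric.

\section{Proof of Proposition \ref{prop1}} \label{appB}

At most one unit is active at the end of a step. It is the leader, so no unit waits. Each inactive unit $l$ satisfies $I_l=p_l$, since Step 1(a) gives probability zero to a move with $p_j^\pm=1-I_j$. Moreover, $\sum_{l<k}p_l=\sum_{l<k}\pi_l$ before step $k$.

If $f=0$, no unit is active, so $z=0$ and Step 1(c) selects unit $k$ with probability $\pi_k$. If $f>0$, the leader $j$ has $p_j=f$ and $I_j=z$. Given the past, unit $k$ is then selected with probability
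\[
\frac{\rho^+ g(p_j^+,z)\,p_k^+ + \rho^- g(p_j^-,z)\,p_k^-}{g(f,z)}.
\]
Both outcomes of the duel satisfy $p_j^\pm p_k^\pm=\max(f+\pi_k-1,0)$. This gives (\ref{eq:chr}) for $z=1$. For $z=0$, the numerator is $\pi_k-\max(f+\pi_k-1,0)=\min(\pi_k,1-f)$ by (\ref{eq:mart}). \qed

\section{Proof of Theorem \ref{theo1}} \label{appC}

At the end of a step, the waiting units of Algorithm \ref{alg:chr} are the active units other than the leaders. There are at most $r_h-1$ of them in component $h$, hence at most $r-c$ in all.

Both algorithms treat the components separately and independently, so we may assume that $c=1$ when comparing the designs. Let $p(k)$ be the vector of values at the end of step $k$, and let $\mathcal{T}_k=(p(1),\ldots,p(k))$. We show by induction that:
\begin{enumerate}
\item[(a)] $\mathcal{T}_k$ has the same distribution under both algorithms;
\item[(b)] under Algorithm \ref{alg:chr}, each inactive unit $l \leq k$ has $I_l=p_l(k)$, and the leader $j$, if any, satisfies $\Pr(I_j=z \mid \mathcal{T}_k)=g(p_j(k),z)$ for $z=0,1$.
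\end{enumerate}
There is nothing to prove for $k=0$. If step $k$ has no move, $\mathcal{T}_k$ is determined by $\mathcal{T}_{k-1}$. Either the leader is unchanged, or unit $k$ becomes the leader and (b) follows from Step 1(c).

If step $k$ has a move, let $j$ be the leader before the move. By the induction hypothesis and Step 1(a),
\[
\Pr\{p(k)=p^\pm,\ I_j=z \mid \mathcal{T}_{k-1}\}
= g(p_j,z)\,\rho^\pm\,\frac{g(p_j^\pm,z)}{g(p_j,z)}
= \rho^\pm g(p_j^\pm,z).
\]
Summing over $z$ gives $\rho^\pm$, which proves (a). Dividing by $\rho^\pm$ gives $\Pr(I_j=z \mid \mathcal{T}_k)=g(p_j(k),z)$. If $j$ is still active, it is still the leader. Otherwise $I_j=p_j(k)$ almost surely, and the new leader, if any, is given the required distribution by Step 1(c). The other inactive units are handled by Step 1(b). This proves (b).

Finally, let $\Lambda$ be the landing distribution given $\mathcal{T}_N$. If there is no leader, both algorithms return $p(N)$. Otherwise $\Lambda(I_j=z)=g(p_j(N),z)$, since $\Lambda$ has mean $p(N)$. By (b), the output of Algorithm \ref{alg:chr} given $\mathcal{T}_N$ has distribution $\sum_z g(p_j(N),z)\,\Lambda(\cdot \mid I_j=z)=\Lambda$. Together with (a), this shows that the designs are equal. \qed

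\section{Proof of Theorem \ref{theo2}} \label{appD}

We introduce in Section \ref{appD1} a simpler design, made of independent blocks. Section \ref{appD2} shows that a procedure which reproduces this design can be forced to keep many units waiting. This is used in Section \ref{appD3} to obtain the bound $r-c$ for the block design, by induction on the rank. We return to the cube design in Section \ref{appD4}.

\subsection{The block design} \label{appD1}

The \emph{block method} is the flight phase of Algorithm \ref{alg:cube} with one change. Right after each move, the units $l$ in the support of $u$ are rounded independently, to $1$ with probability $p_l$ and to $0$ otherwise. An active unit has then never been moved. The supports of the moves are therefore disjoint and non-random. We call them \emph{blocks}. Each block is known as soon as its last unit is read.

We use two kinds of blocks. The first is made of a unit $(\pi,w)$ and its \emph{twin} $(1-\pi,w)$. Their duel makes both inactive.

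For the second kind, take a circuit $C$ with $|C| \geq 3$, and coefficients $(u_v)_{v \in C}$ with $\sum_v u_v v=0$ and $\max_v |u_v|=1$. All the $u_v$ are non-zero. Take $a \in [0,1]^C$ such that $a+u \in [0,1]^C$, and $0<t<1$. The \emph{full block} $B(u,a,t)$ is made of the units $(a_v+tu_v,v)$, $v \in C$, in any order. A coordinate with $|u_v|=1$ crosses the whole interval $[0,1]$ between $a$ and $a+u$. Hence the move in this block leads to $a+u$ with probability $t$, and to $a$ with probability $1-t$.

A frame $F$ is \emph{closed} if each of its units belongs to a block of one of these two kinds. We write $\nu_F$ for the design of the block method on $F$. Under $\nu_F$, the blocks are independent. Suppose that a closed frame on a set $W'$ is inserted in another closed frame, at a point where the vectors of the active units are linearly independent modulo the span of $W'$. The result is then closed, and its blocks are those of the two frames. This applies in particular to concatenation.

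Let $\beta(W)$ be the smallest $b \geq 0$ such that, for every finite family $\mathcal{F}$ of closed frames on $W$, some procedure with capacity $b$ induces $\nu_F$ on each $F \in \mathcal{F}$. The block method shows that $\beta(W) \leq r$, and $\beta$ is non-decreasing for inclusion.

We say that a procedure \emph{gives up} when it rejects all the waiting and future units. A procedure need only be specified along the frames of $\mathcal{F}$, since it may give up as soon as the input departs from them. For a fixed seed, there are finitely many possible behaviours along these frames. Therefore
\[
\mathcal{P}_b(\mathcal{F})=\{(Q_F)_{F \in \mathcal{F}} : Q \text{ has capacity } b\}
\]
is the convex hull of a finite set, and in particular is compact.

\subsection{Forcing units to wait} \label{appD2}

\begin{lem} \label{lem1}
For any $W$ and $\eta>0$, there is a random closed frame $G$ on $W$, taking finitely many values, with the following properties.
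\begin{enumerate}
\item[(i)] If $Q$ has capacity smaller than $\beta(W)$, then $\dtv(Q_F,\nu_F) \geq 1-\eta$ for some value $F$ of $G$.
\item[(ii)] Let a procedure read a frame containing $G$ as a segment, where $G$ is independent of the rest of the frame, whose vectors need not lie in $W$. Suppose that, given the whole frame, the final decisions on the units of $G$ have distribution $\nu_G$. Then with probability at least $1-\eta$, at least $\beta(W)$ units of $G$ are waiting at the end of some step of $G$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\beta(W)=0$, take a unit and its twin. Otherwise, let $b=\beta(W)-1$. There is a finite family $\mathcal{F}$ of closed frames with $(\nu_F)_{F \in \mathcal{F}} \notin \mathcal{P}_b(\mathcal{F})$. By separation and an affine rescaling, there are functions $\phi_F$ from the samples of $F$ to $[0,1]$, and numbers $\alpha$ and $\gamma>0$, such that
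\begin{equation} \label{eq:sep}
\frac{1}{|\mathcal{F}|}\sum_{F \in \mathcal{F}} E_{\nu_F}(\phi_F)=\alpha
\quad \text{and} \quad
\frac{1}{|\mathcal{F}|}\sum_{F \in \mathcal{F}} E_{Q_F}(\phi_F) \leq \alpha-2\gamma
\end{equation}
for every $Q$ with capacity $b$. Choose $L$ with $\exp(-2L\gamma^2) \leq \eta/2$. Let $G$ be the concatenation of independent frames $F_1,\ldots,F_L$, each uniform on $\mathcal{F}$.

Let $\Phi_s$ be the value of $\phi_{F_s}$ at the final decisions on $F_s$, and let $\mathcal{E}$ be the event that $\sum_s \Phi_s \geq L(\alpha-\gamma)$. If the decisions have distribution $\nu_G$, the $\Phi_s$ are independent with mean $\alpha$. The inequality of \cite{hoe:63} then gives
\begin{equation} \label{eq:true}
\Pr(\mathcal{E}) \geq 1-\eta/2.
\end{equation}

Now let any procedure read $G$, possibly inside a larger frame as in (ii). Let $\mathcal{D}$ be the event that at most $b$ units of $G$ are waiting at the end of each step of $G$. Set $\Psi_s=0$ if more than $b$ units of $F_s$ are waiting at the end of some step of $F_s$. Otherwise, let $\Psi_s$ be the maximum of $\phi_{F_s}$ over the samples which agree with the decisions taken by the end of $F_s$. On $\mathcal{D}$, we have $\Phi_s \leq \Psi_s$ for all $s$.

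Fix the seed, the part of the frame before $G$, and $F_1,\ldots,F_{s-1}$. Consider the procedure which copies the decisions on the units of $F_s$, gives up if more than $b$ of them would wait, and completes the sample at the end so as to maximize $\phi_{F_s}$. It has capacity $b$, and its score is at least $\Psi_s$. Since $F_s$ is still uniform on $\mathcal{F}$, the conditional mean of $\Psi_s$ is at most $\alpha-2\gamma$ by (\ref{eq:sep}). The martingale form of Hoeffding's inequality \citep{hoe:63,azu:67} yields
\begin{equation} \label{eq:false}
\Pr(\mathcal{E} \cap \mathcal{D}) \leq \Pr\Big\{\sum_s \Psi_s \geq L(\alpha-\gamma)\Big\} \leq \exp(-2L\gamma^2) \leq \eta/2.
\end{equation}

In case (ii), both (\ref{eq:true}) and (\ref{eq:false}) hold, so $\Pr(\mathcal{D}) \leq \eta$. In case (i), $\mathcal{D}$ always holds. The probabilities of $\mathcal{E}$ under $\nu_G$ and under $Q_G$ then differ by at least $1-\eta$ on average over $(F_1,\ldots,F_L)$, hence for one of its values.
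\end{proof}

\subsection{Lower bound for the block design} \label{appD3}

\begin{lem} \label{lem2}
If the spans of $W'$ and $W''$ are in direct sum, then $\beta(W' \cup W'') \geq \beta(W')+\beta(W'')$.
\end{lem}

\begin{proof}
Let $b=\beta(W' \cup W'')$ and $b'=b-\beta(W'') \geq 0$. Let $\mathcal{F}$ be a finite family of closed frames on $W'$, with at most $M$ units each. Take $G$ from Lemma \ref{lem1} for $W''$ and some $\eta>0$. Inserting an independent copy of $G$ after each unit of each $F \in \mathcal{F}$ can produce only finitely many frames, all closed. Some procedure $Q$ with capacity $b$ induces the block design on all of them.

Define a procedure on $\mathcal{F}$ as follows. On reading a unit, it passes to $Q$ this unit and a new copy of $G$, and then copies the decisions of $Q$ on the units of $F$. It also copies the final decisions, and so induces $\nu_F$. By Lemma \ref{lem1}(ii), with probability at least $1-M\eta$, each copy of $G$ has a step after which at least $\beta(W'')$ of its units wait. At most $b'$ units of $F$ wait at that step, and hence at the end of that copy.

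By giving up whenever more than $b'$ units would wait, we obtain a procedure with capacity $b'$ whose design is within $M\eta$ of $\nu_F$ for each $F \in \mathcal{F}$. Since $\eta$ is arbitrary and $\mathcal{P}_{b'}(\mathcal{F})$ is compact, $(\nu_F)_{F \in \mathcal{F}} \in \mathcal{P}_{b'}(\mathcal{F})$. Thus $\beta(W') \leq b'$.
\end{proof}

The next lemma is the main step. A procedure with too small a capacity is driven to take two decisions which a later block makes incompatible.

\begin{lem} \label{lem3}
Let $W' \subset W''$, with $W''$ connected. Let $f_1,\ldots,f_d \in W'$ be a basis of the span of $W'$, with $d \geq 1$, and suppose that $\beta(W') \geq d-1$. Let $C \subset W''$ be a circuit with $|C| \geq 3$, containing vectors $e_1,\ldots,e_m$, $m \geq 1$, such that $f_1,\ldots,f_d,e_1,\ldots,e_m$ are linearly independent. Then $\beta(W'') \geq d+m-1$.
\end{lem}

\begin{proof}
\emph{The blocks.} Take coefficients $u$ for $C$ as in Section \ref{appD1}, and let $a_v=1(u_v<0)$. For a small $\varepsilon>0$, let $B=B(u,a,\varepsilon)$. The units of $B$ with vectors $e_1,\ldots,e_m$ are called the \emph{initial units}. For the $i$-th one, we call $a_{e_i}$ its \emph{common} value and $1-a_{e_i}$ its \emph{rare} value. The rare value has probability $\varepsilon|u_{e_i}| \leq \varepsilon$. In the block $B$, all the initial units take their rare values with probability $\kappa\varepsilon$, where $\kappa=\prod_i |u_{e_i}|>0$.

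Since $W''$ is connected, each pair $e_i,f_j$ lies in a circuit $C^{ij} \subset W''$. It has at least three elements, because $e_i$ and $f_j$ are independent. Take coefficients $u^{ij}$ for $C^{ij}$, with $u^{ij}_{e_i}$ of the same sign as $u_{e_i}$. Put
\[
z_{ij}=1(u^{ij}_{f_j}>0), \qquad
a^{ij}_{f_j}=z_{ij}-u^{ij}_{f_j}, \qquad
a^{ij}_v=1(u^{ij}_v<0) \ \text{ for } v \neq f_j,
\]
and $t_{ij}=\varepsilon u_{e_i}/u^{ij}_{e_i}$. We fix $0<\varepsilon<\kappa/m^2$ such that all the $t_{ij}$ are smaller than $1$.

In the full block $B^{ij}=B(u^{ij},a^{ij},t_{ij})$, the unit with vector $e_i$ has the same probability as the $i$-th initial unit. Denote by $(\tau_{ij},f_j)$ the unit with vector $f_j$. The move to $a^{ij}$ gives the former its common value, and the move to $a^{ij}+u^{ij}$ gives the latter the value $z_{ij}$. Hence, in the block $B^{ij}$,
\begin{equation} \label{eq:forb}
\Pr\{\text{initial unit } i \text{ is rare, and } (\tau_{ij},f_j) \text{ takes the value } 1-z_{ij}\}=0.
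\end{equation}

\emph{The frames.} A \emph{round of type $i$} consists of the $d$ units $(\tau_{ij},f_j)$, $j=1,\ldots,d$, followed by their $d$ twins. It is \emph{critical} if, for every $j \leq d$, its $j$-th unit finally takes the value $1-z_{ij}$. Under the block design, rounds are critical independently and with positive probabilities.

Choose $\eta>0$ with $2\eta<\kappa\varepsilon-m^2\varepsilon^2$. Choose $M$ such that, with probability at least $1-\eta$, a sequence of $M$ rounds of each type contains a critical round of each type. Take $G$ from Lemma \ref{lem1} for $W'$ and $\eta$. Let $F_0$ consist of the $m$ initial units, then $G$, then $M$ rounds of each type. For every value of $G$, consider the following frames:
\begin{enumerate}
\item[(A)] $F_0$, followed by the other units of $B$.
\item[(B)] $F_0$, followed by the twins of the initial units.
\item[(C)] For each round, of type $i$ say, and each $j \leq d$: the frame $F_0$ cut after the first $d$ units of this round; then the twins of all the active units, except the $i$-th initial unit and the $j$-th unit of the round; then the other units of $B^{ij}$.
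\end{enumerate}
Since $e_1,\ldots,e_m$ are independent modulo the span of $W'$, these frames are closed, and there are finitely many of them. Suppose that a procedure with capacity $d+m-2$ induces the block design on all of them. We run it on these frames with one seed, independent of $G$. Its decisions then coincide along their common initial segments.

\emph{The contradiction.} Consider the following four events.
\begin{enumerate}
\item At the end of $F_0$, no initial unit has received its common value. By (A), this has probability at least $\kappa\varepsilon$.
\item At the end of $F_0$, at most one initial unit has received its rare value. The initial units are independent in (B), so this has probability at least $1-m^2\varepsilon^2$.
\item At the end of $G$, at least one initial unit has been decided. By Lemma \ref{lem1}(ii) applied to (B), this has probability at least $1-\eta$. Indeed, when $d-1$ units of $G$ wait, at most $m-1$ initial units can wait.
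\item In (B), there is a critical round of each type. This has probability at least $1-\eta$.
\end{enumerate}
They hold together with probability at least $\kappa\varepsilon-m^2\varepsilon^2-2\eta>0$. In that case, one initial unit, say the $i$-th, has received its rare value by the end of $G$, and the $m-1$ others wait until the end of $F_0$. Take a critical round of type $i$. Once its first $d$ units have been read, at most $d-1$ of them can wait. One of them, say the $j$-th, has therefore been decided, and its value is $1-z_{ij}$.

There are finitely many choices for the value of $G$, the round and $j$. For one choice, the two decisions above are thus taken with positive probability by the middle of the round. They are irrevocable, which contradicts (\ref{eq:forb}) on the corresponding frame (C).
\end{proof}

\begin{prop} \label{prop2}
For any set $W$ with rank $r$ and $c$ components, $\beta(W) \geq r-c$.
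\end{prop}

\begin{proof}
By Lemma \ref{lem2}, we may assume that $W$ is connected. We grow a connected subset one circuit at a time, as in the classical ear decomposition of a connected matroid. A single vector is a connected set with rank $1$ and $\beta \geq 0$.

Suppose that $W' \subset W$ is connected, with rank $d<r$ and $\beta(W') \geq d-1$. Take a basis $\mathcal{B}' \subset W'$ of its span, and complete it with $\mathcal{B}'' \subset W$ into a basis of the span of $W$. If $W$ were contained in the union of the spans of $\mathcal{B}'$ and $\mathcal{B}''$, no circuit would meet both spans, and $W$ would not be connected. Hence some $w \in W$ has an expansion which involves vectors of $\mathcal{B}'$, together with vectors $e_1,\ldots,e_m$ of $\mathcal{B}''$, where $m \geq 1$.

The vector $w$ and the basis vectors in its expansion form a circuit $C$ with $|C| \geq 3$, which meets $W'$. Then $W''=W' \cup C$ is connected with rank $d+m$, and Lemma \ref{lem3} gives $\beta(W'') \geq d+m-1$. We reach rank $r$ after finitely many steps, so $\beta(W) \geq r-1$.
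\end{proof}

\subsection{From the block design to the cube design} \label{appD4}

In the cube method, a full block may leave active units behind. We show that a fixed sequence of additional units removes them with high probability, whichever way the move went.

\begin{lem} \label{lem4}
Let $B=B(u,a,t)$ be a full block with circuit $C$, and let $\delta>0$. There is a frame $K$ on $C$ with the following property. The flight phase on $B$ followed by $K$ can be coupled with the block method on $B$ so that, with probability at least $1-\delta$, no unit is left active and the units of $B$ take the same values in both.
\end{lem}

\begin{proof}
For $v \in C$, let $T_v$ be the sum of the current values of the units with vector $v$. At the end of a step, at most one of these units is active, and there is one if and only if $T_v \notin \mathbb{Z}$. Moreover, at least one $T_v$ is an integer, since $C$ is dependent.

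A new unit with vector $v$ causes a duel if $T_v$ was not an integer. It causes a move along $u$, which we call a \emph{circuit move}, if $T_v$ was the only integer. Otherwise it causes no move. Duels leave the $T_v$ unchanged. Therefore
\[
T_v=R_v+\theta u_v, \qquad v \in C,
\]
where $R_v$ is $a_v$ plus the inclusion probabilities of the units of $K$ with vector $v$ read so far. The real number $\theta$ equals $0$ or $1$ after the move in $B$, and is a martingale by (\ref{eq:mart}). It changes exactly at the circuit moves. Each of these takes it to the nearest point, on the left or on the right, at which some $T_v$ is an integer.

\emph{First part of $K$.} Choose $v^*$ with $|u_{v^*}|=1$, so that $a_{v^*} \in \{0,1\}$. For each $v \neq v^*$, we put the unit $(1-a_v,v)$ if $0<a_v<1$, and then $2M$ units $(1/2,v)$. Since $T_{v^*}$ remains an integer, only duels occur. Given the move in $B$, the duels for distinct vectors are independent.

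While the unit of $B$ with vector $v$ is active, it meets each new unit $(1/2,v)$. Its value is then the fractional part of $T_v$, which takes at most two values. Each such duel thus makes it inactive with a probability bounded away from zero. Its value is also a bounded martingale. As $M \to \infty$, the values of the units of $B$ therefore converge in total variation to independent Bernoulli variables, whose means are the outcome of the move in $B$. This is the distribution given by the block method. We fix $M$ such that the distance is at most $\delta/2$. All the $R_v$ are now integers.

\emph{Second part of $K$.} For a non-empty proper subset $D$ of $C$, the \emph{sweep} of $D$ consists of the units $(1/2,v)$, $v \in D$, followed by the same units again. A \emph{cycle} consists of the sweeps of all such subsets, in a fixed order. Suppose first that cycles are repeated indefinitely.

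During the sweep of $D$, $R_v$ is an integer for $v \notin D$. Hence a circuit move cannot take $\theta$ across $0$, and no circuit move occurs when $\theta=0$. Thus $\theta$ is a non-negative martingale, and it converges almost surely. All the $R_v$ are multiples of $1/2$, so each circuit move ends in the set
\[
\{\theta \in \mathbb{R} : 2\theta u_v \in \mathbb{Z} \text{ for some } v \in C\},
\]
which has no accumulation point. Almost surely, there are therefore finitely many circuit moves.

Suppose that a cycle starts with some active unit. The set $D=\{v : T_v \in \mathbb{Z}\}$ is then a non-empty proper subset of $C$. A sweep with no circuit move leaves all the $T_v$ unchanged modulo $1$. If the cycle had no circuit move, no $T_v$ would be an integer in the middle of the sweep of $D$, which is impossible. So the cycle contains a circuit move.

It follows that the probability that some unit is active after $M'$ cycles tends to $0$ as $M' \to \infty$. We end $K$ with enough cycles to make it at most $\delta/2$.
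\end{proof}

We can now prove Theorem \ref{theo2}. Take $G$ from Lemma \ref{lem1} for $W$ and $\eta/2$, and let $J$ bound the number of blocks in a value of $G$. To each full block, associate a frame $K$ given by Lemma \ref{lem4} with $\delta=\eta/(2J)$. For each value $F$ of $G$, insert the associated $K$ after the last unit of each full block. This gives a frame with $N_F$ units, whose probabilities add up to $n_F$.

Choose integers $n>\max_F n_F$ and $N>n+\max_F N_F$. Append $N-N_F$ units with probability $(n-n_F)/(N-N_F)$ and any fixed vector of $W$. Call the result $F^*$, and let $\mathcal{F}^*$ be the family of these frames.

We couple the flight phase on $F^*$ with the block method on $F$, block by block. As long as the coupling has not failed, both have the same active units, with the same values, before each unit of $F$ is read. A pair of twins is treated identically by both. When a full block with circuit $C$ is completed, the vectors of the other active units are independent modulo the span of $C$. These units are not moved while $K$ is read, so Lemma \ref{lem4} applies. The coupling thus fails with probability at most $J\delta=\eta/2$. If it does not fail, all the units of $F$ are inactive before the appended units are read. Hence the restriction of $\mu_{F^*}$ to the units of $F$ is within $\eta/2$ of $\nu_F$, whatever the landing rule.

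Let $Q$ have capacity $b<r-c$. By Proposition \ref{prop2}, $b<\beta(W)$. Define a procedure $\widetilde{Q}$ which reads $F$, passes $F^*$ to $Q$, and copies the decisions on the units of $F$. This can be done in one pass: each $K$ is known when its block is completed, and the appended units are passed once the end of $F$ is signalled. The procedure $\widetilde{Q}$ has capacity $b$, and $\widetilde{Q}_F$ is the restriction of $Q_{F^*}$ to the units of $F$.

By Lemma \ref{lem1}(i), $\dtv(\widetilde{Q}_F,\nu_F) \geq 1-\eta/2$ for some value $F$ of $G$. Restriction cannot increase the total variation distance, so $\dtv(Q_{F^*},\mu_{F^*}) \geq 1-\eta$. \qed

\end{document}
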